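\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DG}{\Delta_{\mathrm{Gauss}}}
\newcommand{\DS}{\Delta_{\mathrm{shift}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Le Cam distance from density estimation and Poisson processes
to the nearest Gaussian experiment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Density estimation and Poisson intensity estimation are usually
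compared with one Gaussian model, white noise with drift $2\sqrt f$. We ask how
far they are from the class of all Gaussian experiments, in which the mean and
the covariance may depend on $f$ in any way. For H\"older smoothness
$1/2<\beta<1$ we prove matching upper and lower bounds: the squared distance has
order $1\wedge n^{1-2\beta}\sup_f\int f^{-2\beta-1}$. For densities bounded away
from zero, this beats the distance to white noise by a power of $n$. The rate is
attained by a linearization of the Haar--Fisz transform. For $\beta\le1/2$ no
Gaussian experiment is asymptotically equivalent to density estimation. Over a
polynomial range of lower bounds on the density, density estimation is
asymptotically equivalent to a Gaussian experiment but to no Gaussian shift.
\end{abstract}

\paragraph{AMS 2020 Subject Classification:} Primary 62B15; secondary 62G07, 62G20.

\paragraph{Keywords:} Le Cam distance; Gaussian experiments; Haar--Fisz
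transform; small densities; hypercontractivity.

\section{Introduction}

Let $f$ be an unknown density on $[0,1]$, and suppose that the data are either
$n$ independent draws from $f$ or a Poisson process with intensity $nf$.
Nussbaum \cite{N} proved that, for densities of H\"older smoothness $\beta>1/2$
which stay away from zero, both models can be replaced asymptotically by
\begin{equation}\label{eq.wn}
 dY_t=2\sqrt{f(t)}\,dt+n^{-1/2}dW_t,\qquad t\in[0,1].
\end{equation}
Brown and Zhang \cite{BZ} showed that this fails at $\beta=1/2$. Ray and
Schmidt-Hieber \cite{RS} found the cost of the replacement. For $1/2<\beta\le1$,
and under mild conditions on the parameter space $\Theta$, the squared Le Cam
distance to \eqref{eq.wn} has order
\begin{equation}\label{eq.old}
 1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_{f\in\Theta}
 \int_0^1f(x)^{-\frac{2\beta+3}{2\beta+1}}dx .
\end{equation}

The lower bound in \cite{RS} comes from a third moment: Poisson log-likelihood
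ratios are skewed, and those of \eqref{eq.wn} are not. But a Gaussian experiment
whose covariance moves with the parameter also has skewed log-likelihood ratios.
Is \eqref{eq.old} then the cost of making the data Gaussian, or only the cost of
choosing \eqref{eq.wn}?

We answer this by minimizing the Le Cam distance over all Gaussian experiments.
For $1/2<\beta<1$ the squared minimal distance has order
\begin{equation}\label{eq.new}
 1\wedge n^{1-2\beta}\sup_{f\in\Theta}\int_0^1f(x)^{-2\beta-1}dx ,
\end{equation}
and for $\beta=1$ this holds up to a factor $\log n$. For Lipschitz densities
bounded away from zero, white noise is thus at distance $n^{-1/6}$, whereas the
nearest Gaussian experiment is at distance $n^{-1/2}$, up to $\sqrt{\log n}$. A
rate-optimal experiment can be written down. It is the normal law which the
delta method assigns to the Haar--Fisz coefficients of Fryzlewicz and Nason
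\cite{FN}, with the correlations between resolution levels retained.

The improvement also changes which problems are asymptotically Gaussian. Take
the Lipschitz densities that are bounded below by $n^{-a}$. By \eqref{eq.old},
equivalence to white noise holds exactly for $a<1/5$. We show that equivalence
to some Gaussian experiment holds exactly for $a<1/3$, and that for $a>1/4$ no
Gaussian shift is equivalent, whatever its drift. For $1/4<a<1/3$, a
parameter-dependent covariance is therefore both sufficient and necessary.

The question of a best Gaussian approximation was studied by Mammen \cite{M} for
local one-parameter exponential families and Gaussian shifts. Normal experiments
with the mean and covariance of multinomial or Poisson counts appear in Carter
\cite{C} and Ouimet \cite{O}, where the error bounds have the same order as for
the variance-stabilized shift. Our upper bound builds on the dyadic binomial
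splitting and the quantile transform of Brown et al.\ \cite{BCLZ}, which are
also used in \cite{RS}. We need one more order of accuracy at every split, and
obtain it by using different, non-invertible kernels in the two directions. The
nonequivalence theorems of \cite{BZ,RS,RS2} compare two specified experiments.
Our lower bounds must hold against an unknown competitor, which need not factorize
over disjoint intervals or depend continuously on $f$. We know of no earlier
bounds of this kind for these models.

{\it Notation:} We write $a\lesssim b$ if $a\le Cb$, where $C$ depends at most on
$\beta$ and the H\"older radii. Further, $a\asymp b$ means
$a\lesssim b\lesssim a$, and $a_n\ll b_n$ means $a_n/b_n\to0$. The Euclidean norm
is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$-norm of a random variable. The
standard normal density and distribution function are $\phi$ and $\Phi$. We set
$\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.
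For experiments $\mE=(P_f)$ and $\mF=(Q_f)$, the deficiency is
$\delta(\mE,\mF)=\inf_M\sup_f\|MP_f-Q_f\|_{\TV}$, with $M$ running over Markov
kernels, and $\Delta(\mE,\mF)=\delta(\mE,\mF)\vee\delta(\mF,\mE)$.

\section{Main results}

{\it Function spaces:} For $0<\beta\le1$, let $\mC^\beta(R)$ be the set of
positive densities on $[0,1]$ with $|f(x)-f(y)|\le R|x-y|^\beta$. The parameter
space $\Theta\subset\mC^\beta(R)$ may depend on $n\ge2$. Put
\[
 r_n(f):=n^{1-2\beta}\int_0^1f(x)^{-2\beta-1}dx .
\]

{\it Density and Poisson intensity estimation $\mE_n(\Theta)$:} The symbol
$\mE_n(\Theta)$ stands for either of the two models in the introduction. All
results hold for both.

{\it Gaussian experiments:} An experiment $(Q_f:f\in\Theta)$ is \emph{Gaussian}
if all $Q_f$ are Gaussian measures on one space $\R^d$, where
$d\in\mathbb N\cup\{\infty\}$. This includes the observation of any continuous
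Gaussian process. It is a \emph{Gaussian shift} if the covariance does not
depend on $f$. Let $\DG(\mE)$ and $\DS(\mE)$ be the infima of $\Delta(\mE,\mG)$
over all Gaussian experiments $\mG$ and over all Gaussian shifts $\mG$,
respectively.

{\it Gaussian Haar--Fisz experiment $\mF_n(\Theta)$:} Let
$J=\lceil\log_2n\rceil$, and let $\mD$ consist of the dyadic subintervals of
$[0,1]$ of lengths $2^{-j}$, $0\le j<J$. Write $I^+,I^-$ for the halves of $I$,
and $N_I$ for the number of observations in $I$. Set
\[
 \lambda_I=n\int_If,\qquad s_I=\frac{\lambda_{I^+}-\lambda_{I^-}}{\lambda_I},
 \qquad\sigma_I^2=1-s_I^2 .
\]
Let $B_I=\lambda_I+\sqrt n\int_I\sqrt f\,dW$. In the density model, condition
this process on $B_{[0,1]}=n$. In $\mF_n(\Theta)$ one observes $B_{[0,1]}$ and
\begin{equation}\label{eq.HF}
 Z_I=\frac{B_{I^+}-B_{I^-}}{\sqrt{\lambda_I}}
 -\frac{s_I}2\,\frac{B_I-\lambda_I}{\sqrt{\lambda_I}},\qquad I\in\mD .
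\end{equation}
This is a Gaussian vector of dimension at most $2n$. Formula \eqref{eq.HF} is
the linearization of the Haar--Fisz coefficient $(N_{I^+}-N_{I^-})/\sqrt{N_I}$
at the expected counts, evaluated at $B$.

\begin{thm}[Upper bound for the Gaussian Haar--Fisz experiment]\label{thm.ub}
Let $1/2<\beta<1$ and $\Theta\subset\mC^\beta(R)$. Then
\[
 \Delta\big(\mE_n(\Theta),\mF_n(\Theta)\big)^2\lesssim1\wedge\sup_{f\in\Theta}r_n(f).
\]
For $\beta=1$ the same holds with $r_n(f)\log n$ in place of $r_n(f)$.
\end{thm}

The kernels in the proof are explicit and depend only on $n$, $\beta$ and $R$.
They involve no preliminary estimator and no Poissonization.

A lower bound requires that $\Theta$ contain perturbations of the density in
question. Following \cite{RS}, fix $R'<R$ and let $\Theta_0$ be the set of
$f_0\in\mC^\beta(R')$ for which
$\{f\in\mC^\beta(R):f_0/2\le f\le2f_0\}\subset\Theta$.

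\begin{thm}[Lower bound for all Gaussian experiments]\label{thm.lb}
Let $0<\beta\le1$. There is a constant $C_0=C_0(\beta,R)$ such that, for every
$f_0\in\Theta_0$ with $\min f_0\ge C_0n^{-\beta/(\beta+1)}$,
\[
 \DG\big(\mE_n(\Theta)\big)^2\gtrsim1\wedge r_n(f_0).
\]
\end{thm}

The two theorems give \eqref{eq.new} whenever the supremum of $1\wedge r_n$ over
these $f_0$ is comparable to its supremum over $\Theta$. An analogous condition
is needed for \eqref{eq.old}. For $\beta\le1/2$, the choice $f_0=1$ shows that no
Gaussian experiment is asymptotically equivalent to density estimation, even
over $\{f\in\mC^\beta(R):f\ge1/2\}$. The counterexample of \cite{BZ} thus cannot
be avoided by changing the Gaussian model.

The basic example is
\[
 \Theta(\gamma)=\{f\in\mC^\beta(R):f\ge\gamma\},\qquad0<\gamma\le1/2,\quad R\ge20 .
\]
With $R'=8$, its interior contains
\begin{equation}\label{eq.fgamma}
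 f^{(\gamma)}(x)=2\gamma+8(1-2\gamma)(x-\tfrac12)_+ .
\end{equation}

\begin{thm}[Nonequivalence to all Gaussian shifts]\label{thm.shift}
Let $1/2<\beta\le1$ and $\gamma_n\ll n^{\frac{1-2\beta}{2\beta+2}}$. Then
$\liminf_n\DS(\mE_n(\Theta(\gamma_n)))>0$.
\end{thm}

\begin{cor}[The threshold for asymptotic Gaussianity]
Let $1/2<\beta<1$. For all large $n$,
\[
 \DG\big(\mE_n(\Theta(\gamma_n))\big)^2\asymp1\wedge n^{1-2\beta}\gamma_n^{-2\beta-1}.
\]
Hence $\mE_n(\Theta(\gamma_n))$ is asymptotically equivalent to a sequence of
Gaussian experiments if and only if $\gamma_n\gg n^{\frac{1-2\beta}{2\beta+1}}$.
If
\[
 n^{\frac{1-2\beta}{2\beta+1}}\ll\gamma_n\ll n^{\frac{1-2\beta}{2\beta+2}},
\]
it is asymptotically equivalent to $\mF_n(\Theta(\gamma_n))$, but to no sequence
of Gaussian shifts.
\end{cor}

\begin{proof}
Apply Theorems \ref{thm.ub} and \ref{thm.shift}, and Theorem \ref{thm.lb} with
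$f_0=f^{(\gamma)}$ and $\gamma=\gamma_n\vee C_0n^{-\beta/(\beta+1)}$. If
$\gamma>\gamma_n$, then $r_n(f_0)\asymp n^{1/(\beta+1)}$, so the lower bound has
order one.
\end{proof}

For comparison, \eqref{eq.old} gives equivalence to white noise if and only if
$\gamma_n\gg n^{\frac{1-2\beta}{2\beta+3}}$. We do not know whether some other
shift succeeds between this level and that of Theorem \ref{thm.shift}. We also
leave open whether the logarithm at $\beta=1$ is needed, and we do not treat
$\beta>1$.

Theorem \ref{thm.ub} is proved in Section \ref{sec.ub}, and Section
\ref{sec.heur} explains the rate informally. Theorems \ref{thm.lb} and
\ref{thm.shift} are proved in Sections \ref{sec.lb} and \ref{sec.shift}. Three
auxiliary lemmas are in the appendix.

\section{Approximation by the Gaussian Haar--Fisz experiment}\label{sec.ub}

\subsection{Sequential form of the two experiments}\label{sec.seq}

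Let $f\in\mC^\beta(R)$ and $f_*=\min f\le1$. Since $f\le2f_*$ on an interval of
length $\gtrsim f_*^{1/\beta}$,
\begin{equation}\label{eq.min}
 r_n(f)\gtrsim n^{1-2\beta}f_*^{1/\beta-2\beta-1}
 =\big(n^\beta f_*^{\beta+1}\big)^{(1-2\beta)/\beta}.
\end{equation}
Theorem \ref{thm.ub} is trivial unless $\sup_\Theta r_n$ is below a small
constant. We may therefore assume that $n^\beta f_*^{\beta+1}\ge R$ for all
$f\in\Theta$. If a half $I'$ of $I$ has $\lambda_{I'}<1$, then
$R|I'|^\beta\le R(nf_*)^{-\beta}\le f_*$, and so the other half has at most twice
its mass. Thus
\begin{equation}\label{eq.balance}
 \lambda_{I'}<1\quad\Longrightarrow\quad\lambda_{I'}\ge\lambda_I/3 .
\end{equation}

The data can be reduced to the counts in the dyadic intervals of length
$2^{-J}$. Indeed, redistributing the points uniformly within these intervals
gives data from the histogram $\bar f$ of $f$. In both models the squared
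Hellinger error is at most
\begin{equation}\label{eq.bin}
 n\int\big(\sqrt f-\sqrt{\bar f}\big)^2\le R^2n^{1-2\beta}\int f^{-1}\lesssim r_n(f),
\end{equation}
because $f\le1+R$.

Order $\mD$ from long to short intervals. Let $b_{N,s}$ be the law of a sum of
$N$ independent signs with mean $s$. Given $N_{[0,1]}$ and the earlier splits,
\begin{equation}\label{eq.counts}
 S_I:=N_{I^+}-N_{I^-}\sim b_{N_I,s_I},\qquad
 N_{I^\pm}=\frac{1\pm s_I}2N_I\pm\frac12(S_I-s_IN_I).
\end{equation}
On the Gaussian side, the variables
$\varepsilon_I=(B_{I^+}-B_{I^-}-s_IB_I)/(\sigma_I\sqrt{\lambda_I})$ are centered,
orthonormal and uncorrelated with $B_{[0,1]}$. Put
$\rho_I=(B_I+\lambda_I)/(2\sqrt{\lambda_I})$. Then
$Z_I=s_I\rho_I+\sigma_I\varepsilon_I$. Given $B_{[0,1]}$ and the earlier
coefficients, we therefore have
\begin{equation}\label{eq.gauss}
 Z_I\sim\mN(s_I\rho_I,\sigma_I^2),\qquad
 B_{I^\pm}=\frac{1\pm s_I}2B_I\pm\frac{\sqrt{\lambda_I}}2(Z_I-s_I\rho_I).
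\end{equation}
For fixed $f$, this recursion expresses $B_I$ and $\rho_I$ through $B_{[0,1]}$
and the earlier coefficients.

\subsection{Second order bounds for a single split}

We use two types of kernel. The first is accurate for large counts. The second
is exact at $s=0$, which matters on the many short intervals. Write
$\sigma^2=1-s^2$, $v=N\sigma^2$ and $\mathbb L_N=\{-N,-N+2,\dots,N\}$.

\begin{prop}\label{prop.step}
Fix $N\ge0$ and one of the two types below, where type 1 requires $N\ge1$. There
are Markov kernels $M_s$ from $\mathbb L_N$ to $\R$ and $M_s'$ from $\R$ to
$\mathbb L_N$, $|s|<1$, such that the two laws
\[
 \Pi=b_{N,s}\otimes M_s,\qquad\Pi'=\mN(s\sqrt N,\sigma^2)\otimes M'_s
\]
of a pair $(S,Z)$ satisfy, with $e=S-\sqrt NZ$ and absolute constants,
\begin{align*}
 \text{type 1:}\quad&H^2(\Pi,\Pi')\lesssim\frac{s^2}v+\frac1{v^2},
 &&E_\Pi e^2\lesssim1,\\
 \text{type 2:}\quad&H^2(\Pi,\Pi')\lesssim\frac{s^2}{N+1}+Ns^2\one(Ns^2>4),
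 &&E_\Pi e^2\lesssim1+N^2\one(Ns^2>4).
\end{align*}
There is a forward version in which $M_s$ does not depend on $s$, and a backward
version in which $M'_s$ does not depend on $s$. If $N=0$, then $Z\sim\mN(0,1)$
under $\Pi$.
\end{prop}

\begin{proof}
If $M_s$ is given and $M'_s$ is the conditional law of $S$ given $Z$ under $\Pi$,
then $H(\Pi,\Pi')$ is the Hellinger distance between the two laws of $Z$. The
same holds with the roles of $S$ and $Z$ exchanged. Unless stated otherwise, the
second kernel is chosen in this way. Let $V$ be independent of $S$, with the
triangular density on $[-2,2]$.

{\it Type 1.} In the forward version put $Z=(S+V)/\sqrt N$. In the backward
version let $S$ be the point of $\mathbb L_N$ nearest to $\sqrt NZ$. Lemma
\ref{lem.llt} gives both Hellinger bounds. We have $|e|\le2$, except in the
backward version on $\{|S|=N\}$. On that event, redefine $M_s$ by
$Z=S/\sqrt N$. The event has probability at most $2e^{-v/4}\lesssim v^{-2}$, so
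the Hellinger bound persists.

{\it Type 2.} Note that $H^2(\mN(a,1),\mN(a,\sigma^2))\lesssim s^4$ for every
$a$. This settles $N=0$. For $N\ge1$, let $\Pi_0$ be the law of $(S,Z)$, where
\[
 S\sim b_{N,0},\qquad X=S/\sqrt N,\qquad Y=(S+V)/\sqrt N,\qquad Z=\Phi^{-1}(F(Y)),
\]
and $F$ is the distribution function of $Y$. Then $Z\sim\mN(0,1)$. The two
conditional laws $M_0,M_0'$ of $\Pi_0$ will be the forward and the backward
kernel. We claim that, under $\Pi_0$ and for every fixed $q<\infty$,
\begin{equation}\label{eq.mart}
 \|X-Z\|_q\lesssim N^{-1/2},\qquad
 \|E[X-Z|X]\|_q+\|E[X-Z|Z]\|_q\lesssim N^{-1}.
\end{equation}
Only large $N$ need be considered. Integrating \eqref{eq.llt} over the nearer
tail gives $|F(y)-\Phi(y)|\lesssim N^{-1}(1+|y|^3)\phi(y)$ for $|y|\le N^{1/10}$.
As $\phi\asymp\phi(y)$ within distance $1/(1+|y|)$ of $y$, it follows that
$|Z-Y|\lesssim(1+|Y|^3)/N$ on $\{|Y|\le N^{1/10}\}$. The complement has
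probability $O(e^{-cN^{1/5}})$. Hence $\|Z-Y\|_q\lesssim1/N$.

Since $E[V|X]=0$, and $Y$ and $Z$ determine each other, it remains to bound
$E[V|Y]$. Write $b=b_{N,0}$. If $S+V=x+2t$, with $x\in N+2\mathbb Z$ and $0<t<1$,
then
\[
 |E[V|Y]|=\frac{2t(1-t)\,|b(x)-b(x+2)|}{(1-t)b(x)+tb(x+2)}
 \le\frac{2|b(x)-b(x+2)|}{b(x)\vee b(x+2)}\le\frac{4(|S|+1)}{N+1},
\]
because $(N+x+2)b(x+2)=(N-x)b(x)$. Thus $\|E[V|Y]\|_q\lesssim N^{-1/2}$, and
\eqref{eq.mart} follows.

Suppose first that $a=s\sqrt N$ satisfies $|a|\le2$, and that $|s|\le1/2$. Since
$s^4\le4s^2/N$, we may replace $\sigma^2$ by $1$ in $\Pi'$. Put
\[
 \ell(z)=e^{az-a^2/2},\qquad
 L(X)=\frac{b_{N,s}(S)}{b_{N,0}(S)}
 =(1-s^2)^{N/2}e^{\sqrt N\operatorname{artanh}(s)X}.
\]
The variables $X$ and $Z$ are sub-Gaussian, uniformly in $N$. Expanding the
exponent of $L$ gives $\|L(X)-\ell(X)\|_4\lesssim|a|/N$. Next, expand $\ell(X)$
about $Z$ and $\ell(Z)$ about $X$ to first order. The remainders are
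$O(a^2(X-Z)^2e^{2|X|+2|Z|})$. By \eqref{eq.mart} and H\"older's inequality,
\[
 \|E[L(X)|Z]-\ell(Z)\|_4+\|E[\ell(Z)|X]-L(X)\|_4\lesssim|a|/N .
\]
The first term compares the densities of $M_0b_{N,s}$ and $\mN(a,1)$ with respect
to $\mN(0,1)$. The second compares those of $M_0'\mN(a,1)$ and $b_{N,s}$ with
respect to $b_{N,0}$. Now $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, and $1/\ell(Z)$ and
$1/L(X)$ are bounded in $L^2$. Both squared Hellinger distances are therefore
$\lesssim a^2/N^2=s^2/N$. The density $d\Pi/d\Pi_0$ is $L(X)$ in the forward
version. In the backward version it is
\[
 L(X)\ell(Z)/E[\ell(Z)|X]\le L(X)\ell(Z)E[1/\ell(Z)|X].
\]
Both are bounded in $L^2$, so $E_\Pi e^2\lesssim N\|X-Z\|_4^2\lesssim1$.

In the remaining case, either $Ns^2>4$, or $|s|>1/2$ and $N<16$. Take $M_s=M_0$
and $M'_s=M'_0$. The Hellinger bound is then trivial. Every value of $S$ has
$\Pi_0$-probability at least $2^{-N}$, so Jensen's inequality gives
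$E[Z^2|S]\le4\log(2^NEe^{Z^2/4})\lesssim N$. Hence $E_\Pi e^2\lesssim N^2$.
\end{proof}

\subsection{Coupling along the dyadic tree}

Fix $f$ and one of the two versions in Proposition \ref{prop.step}. Put
$w_I=Rn|I|^{\beta+1}$, so that $\lambda_I|s_I|\le w_I$. On $I$ we use type 1 if
$1\le N_I<w_I^2$, and type 2 otherwise. This rule does not involve $f$. If type 2
is used and $N_Is_I^2>4$, then $N_I\ge\lambda_I^2s_I^2>4\lambda_I^2/N_I$. Hence
\begin{equation}\label{eq.rare}
 \text{type 2 and }N_Is_I^2>4\quad\Longrightarrow\quad N_I>2\lambda_I .
\end{equation}

We define two laws $\mathbb P$ and $\mathbb Q$ for
$(N_{[0,1]},B_{[0,1]},(S_I,Z_I)_{I\in\mD})$. Under both, the first two coordinates
have their prescribed marginals and a fixed coupling with
$E(N_{[0,1]}-B_{[0,1]})^2\lesssim1$. In the density model both equal $n$. In the
Poisson model we use the theorem of Rio \cite{Rio} that a sum of $n$ i.i.d.\
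variables with finite fourth moment is within quadratic Wasserstein distance
$O(1)$ of the normal law with the same mean and variance. Given the past, draw
$(S_I,Z_I)$ from
\[
 b_{N_I,s_I}\otimes M_{s_I}\ \text{ under }\mathbb P,\qquad
 \mN(s_I\rho_I,\sigma_I^2)\otimes M'_{s_I}\ \text{ under }\mathbb Q,
\]
with the kernels for $N=N_I$. Then update $N$ and $B$ by \eqref{eq.counts} and
\eqref{eq.gauss}.

Under $\mathbb P$ the counts have their true law. Under $\mathbb Q$ the vector
$(B_{[0,1]},(Z_I))$ has its law in $\mF_n$. In the forward version, $\mathbb P$
arises by applying to the counts a kernel that does not depend on $f$. In the
backward version, $\mathbb Q$ arises by applying such a kernel to the Gaussian
vector. A bound on $\|\mathbb P-\mathbb Q\|_{\TV}$ for both versions therefore
controls both deficiencies.

The next result shows that linearization errors do not accumulate down the tree.

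\begin{prop}\label{prop.tree}
For all $I\in\mD$, $\;E_{\mathbb P}(\sqrt{N_I}-\rho_I)^2\lesssim1/(1+\lambda_I)$.
\end{prop}

\begin{proof}
We use the standard bounds, for $N$ Poisson or binomial with mean $\lambda$ and
fixed $k\ge1$,
\begin{equation}\label{eq.mom}
 E(N+1)^{-k}\lesssim(1+\lambda)^{-k},\quad
 E[N^k\one(N>2\lambda)]\lesssim\lambda\wedge\lambda^{-1},\quad
 E(\sqrt N-\sqrt\lambda)^4\lesssim1\wedge\lambda .
\end{equation}
Put $D_I=N_I-B_I$, $u_I=\sqrt{N_I}-\sqrt{\lambda_I}$ and
$e_I=S_I-\sqrt{N_I}Z_I$. Then
\begin{equation}\label{eq.Du}
 \sqrt{N_I}-\rho_I=\frac{D_I-u_I^2}{2\sqrt{\lambda_I}} .
\end{equation}
Subtracting \eqref{eq.gauss} from \eqref{eq.counts} and using \eqref{eq.Du} gives
the exact recursion
\begin{equation}\label{eq.rec}
 D_{I^\pm}=\frac{2\pm s_I}4D_I\pm\frac{\eta_I}2,\qquad
 \eta_I=e_I+u_I\big(Z_I-s_I\sqrt{N_I}\big)+\frac{s_Iu_I^2}2 .
\end{equation}
The event $\{N_I=0\}$ contributes $O((\lambda_I+\lambda_I^2)e^{-\lambda_I})$ to
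$E_{\mathbb P}\eta_I^2$. On $\{N_I\ge1\}$ we have
$Z_I-s_I\sqrt{N_I}=(S_I-s_IN_I-e_I)/\sqrt{N_I}$. By Proposition \ref{prop.step}
and \eqref{eq.rare}, the conditional second moment of $\eta_I$ is then
$\lesssim1+u_I^4+N_I^3\one(N_I>2\lambda_I)$. With \eqref{eq.mom}, we obtain
$\|\eta_I\|_2\le C\sqrt{1\wedge\lambda_I}$.

We show by induction that $\|D_I\|_2\le C'\sqrt{1\wedge\lambda_I}$, where
$C'\ge4C$ is large enough for the root. Let $I'$ be a half of $I$ and
$p=\lambda_{I'}/\lambda_I$. The coefficient of $D_I$ in \eqref{eq.rec} is
$(1+2p)/4\le3/4$. This settles the case $\lambda_{I'}\ge1$. If $\lambda_{I'}<1$,
then $p\ge1/3$ by \eqref{eq.balance}. Hence $(1+2p)/4\le\frac34\sqrt p$, and
\[
 \|D_{I'}\|_2\le\tfrac34C'\sqrt{p\lambda_I}+\tfrac12C\sqrt{\lambda_I}
 \le C'\sqrt{\lambda_{I'}} .
\]
The assertion now follows from \eqref{eq.Du} and \eqref{eq.mom}.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm.ub}}

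Let $H_I$ be the Hellinger distance between the conditional laws of $(S_I,Z_I)$
under $\mathbb P$ and $\mathbb Q$. Up to a constant, $H_I^2$ is at most the bound
in Proposition \ref{prop.step} plus $s_I^2(\sqrt{N_I}-\rho_I)^2/\sigma_I^2$. For
type 1 we have $N_I^{-2}\le w_I^2N_I^{-3}$. Proposition \ref{prop.tree},
\eqref{eq.rare}, \eqref{eq.mom} and $|s_I|\le w_I/\lambda_I$ therefore give
\[
 E_{\mathbb P}H_I^2\lesssim\frac{w_I^2}{(\lambda_I\sigma_I^2)^2(1+\lambda_I)}
 \le w_I^2\big(\psi(\lambda_{I^+})+\psi(\lambda_{I^-})\big),\qquad
 \psi(t)=\frac1{t^2(1+t)} .
\]
The last step uses
$\lambda_I\sigma_I^2=4\lambda_{I^+}\lambda_{I^-}/\lambda_I
\ge\lambda_{I^+}\wedge\lambda_{I^-}$. Since $\psi$ is convex,
$\psi(\lambda_{I^+})+\psi(\lambda_{I^-})\le2|I|^{-1}\int_I\psi(n|I|f/2)$. By
Lemma \ref{lem.chain},
\[
 \|\mathbb P-\mathbb Q\|_{\TV}^2\lesssim
 \int_0^1\frac1{f(x)^2}\sum_{j=0}^{J-1}\frac{2^{-j(2\beta-1)}}{1+2^{-j}nf(x)}\,dx .
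\]
For $1/2<\beta<1$, split the sum at $2^j=nf(x)$. Both parts are bounded by
geometric series, so the sum is $\lesssim(nf(x))^{1-2\beta}$. For $\beta=1$, each
of the $J$ terms is at most $1/(nf(x))$. Together with \eqref{eq.bin}, this
proves the theorem. \qed

\section{Heuristics for the two rates}\label{sec.heur}

This section is not used in the proofs. Consider perturbations of width $h$ and
height $h^\beta$. They carry information $nh^{2\beta}/f$ per unit length, and each
of them covers about $\lambda=nhf$ observations. White noise neglects the third
cumulant of the score. In squared distance, this costs a fraction $1/\lambda$ of
the information, that is, $h^{2\beta-1}/f^2$. The cost grows with $h$. It is
largest at the coarsest scale that the data do not resolve,
$h=(f/n)^{1/(2\beta+1)}$, and there it gives \eqref{eq.old}.

In \eqref{eq.gauss}, the factor $\rho_I$ makes a split more informative when its
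interval happens to receive more mass. This reproduces the third cumulant, and
the fraction drops to $1/\lambda^2$. The cost $h^{2\beta-2}/(nf^3)$ now decreases
with $h$. It is largest at $h=1/(nf)$, where single points become visible, and
there it gives \eqref{eq.new}. The next section shows that no Gaussian experiment
can imitate the data at this scale.

\section{Lower bound for all Gaussian experiments}\label{sec.lb}

In this section and the next, $K$ is a fixed Lipschitz function on $\R$, supported
on $[0,1]$, with $\int K=0$, $\int K^2=1$ and $\int K^3>0$. We write $\pi$ for the
uniform distribution on $\{-1,1\}^m$ and $E_\pi$ for the average over
$\theta\sim\pi$.

\begin{proof}[Proof of Theorem \ref{thm.lb}]
{\it (I) The test densities.} Let $k$ be a large absolute integer, chosen below,
and put $m=kn$. Divide $[0,1]$ into $m$ intervals of equal $f_0$-mass, with
lengths $h_1,\dots,h_m$. With $f_*=\min f_0$ we have $h_j\le1/(mf_*)$. For large
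$C_0$ this gives $Rh_j^\beta\le f_*$. Hence $f_0$ is within a factor $2$ of
$1/(mh_j)$ on the $j$th interval. Let $F_0$ be the distribution function of
$f_0$, and set
\[
 \psi_j=\alpha mh_j^{\beta+1}K(mF_0-j+1),\qquad
 f_\theta=f_0\Big(1+\sum_{j=1}^m\theta_j\psi_j\Big),\quad\theta\in\{-1,1\}^m .
\]
Then $\int\psi_jf_0=0$ and
$\|\psi_j\|_\infty\lesssim\alpha m^{-\beta}f_*^{-\beta-1}\le\alpha$. The
functions $f_0\psi_j$ live on the individual intervals, vanish at their endpoints
and have H\"older constant $\lesssim\alpha$. So $f_\theta\in\Theta$ for
$\alpha\le\alpha_0(\beta,R,R')$. Moreover,
\[
 \tau^2:=n\sum_j\int\psi_j^2f_0=\alpha^2nm\sum_jh_j^{2\beta+2}
 \asymp\alpha^2k^{-2\beta}r_n(f_0).
\]
By \eqref{eq.min}, which holds for all $0<\beta\le1$, we have
$\max_j\|\psi_j\|_\infty^2/\tau^2\lesssim1/(nf_*^{1+1/\beta})$. Thus
$\max_j\|\psi_j\|_\infty\le\tau$ if $C_0$ is large. Choose $\alpha\le\alpha_0$
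maximal subject to $\tau\le\tau_0$, where $\tau_0$ is a small absolute constant.
Then $\tau^2\gtrsim1\wedge r_n(f_0)$.

Let $\mG$ be Gaussian, with $\Delta(\mE_n(\Theta),\mG)<\epsilon\le\tau$. It
suffices to prove that $\epsilon\gtrsim\tau$. Write $P_\theta,Q_\theta$ for the
laws at $f_\theta$ in the two experiments, and $P_0,Q_0$ for those at $f_0$. In
the rest of the proof, all implied constants are absolute.

{\it (II) A decision rule based on the points.} Let $X=(X_i)$ be the data and
$\xi_j=\sum_i\psi_j(X_i)$. Under $P_0$, the $\xi_j$ are centered and uncorrelated,
$E|\xi|^2=\tau^2$, and
\[
 E|\xi|^4\le E_\pi E\ip\theta\xi^4\le3\tau^4+\tau^2\max_j\|\psi_j\|_\infty^2\le4\tau^4 .
\]
H\"older's inequality gives $E|\xi|\ge\tau/2$. The likelihood ratio
$L_\theta=\prod_i(1+\sum_j\theta_j\psi_j(X_i))$ satisfies
$EL_\theta^2\le e^{\tau^2}$ and $E[L_\theta\ip\theta\xi]=\tau^2$. Consequently
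\[
 \|L_\theta-1-\ip\theta\xi\|_2\le\tau^2,\qquad\|P_\theta-P_0\|_{\TV}\le\tau .
\]
Put $u(X)=\xi/|\xi|$, with $0/0=0$. Let $g(\theta,x)$ be $\ip\theta{u(x)}$
truncated to $[-T,T]$. For every $x$,
\begin{equation}\label{eq.g}
 E_\pi g=0,\qquad E_\pi g^2\le1,\qquad E_\pi\big(g-\ip\theta{u(x)}\big)^2\le3/T^2 .
\end{equation}
Since $E_\pi[\ip\theta\xi\ip\theta u]=|\xi|$, it follows that
\begin{equation}\label{eq.gainP}
 E_\pi\int g\,dP_\theta=E_\pi E[(L_\theta-1)g]\ge\tau/2-O(\tau^2+\tau/T).
\end{equation}

{\it (III) The same rule applied to simulated points.} Let $M$ be a kernel with
$\sup_f\|MQ_f-P_f\|_{\TV}\le\epsilon$. The deficiency in the other direction gives
$\|Q_\theta-Q_0\|_{\TV}\le3\tau$. By Lemma \ref{lem.chaos}, there are
$S_\theta\in\mathcal P_2$ with $\|S_\theta\|_2\lesssim\tau$ and
$\|dQ_\theta/dQ_0-1-S_\theta\|_2\lesssim\tau^{3/2}$. Put
$H_j=E_\pi[\theta_jS_\theta]\in\mathcal P_2$. Bessel's inequality gives
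$\sum_j\|H_j\|_2^2\lesssim\tau^2$. Gaussian hypercontractivity \cite{OD} gives
$\|H_j\|_4\le3\|H_j\|_2$.

Let $Y\sim Q_0$, and draw $X'$ from $M(Y,\cdot)$. As in (II), \eqref{eq.g} yields
\[
 E_\pi\int g\,d(MQ_\theta)=\sum_jE[H_j(Y)u_j(X')]+O(\tau^{3/2}+\tau/T).
\]
Now $u_j(X')$ vanishes unless the $j$th interval contains a point of $X'$. This
event has probability at most $1/k+\epsilon$. Since $\sum_j\|u_j\|_2^2\le1$, the
inequalities of H\"older and Cauchy--Schwarz give
\[
 \sum_jE[H_ju_j]\le(1/k+\tau)^{1/4}\sum_j\|H_j\|_4\|u_j\|_2
 \lesssim(1/k+\tau)^{1/4}\tau .
\]
The integrals of $g$ under $P_\theta$ and $MQ_\theta$ differ by at most
$2T\epsilon$. Comparing with \eqref{eq.gainP}, we find
\[
 2T\epsilon\ge\tau\Big(\frac12-C\big(\tau_0^{1/2}+T^{-1}+(k^{-1}+\tau_0)^{1/4}\big)\Big)
\]
with an absolute constant $C$. Choose $k$, $T$ and $\tau_0$ so that the right side
is at least $\tau/4$.
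\end{proof}

\section{Lower bound for Gaussian shifts}\label{sec.shift}

Here the obstruction is skewness, as in \cite{RS}. The difficulty is that the
drift is arbitrary. We first show that the drift of an equivalent shift must be
nearly linear on a suitable cube of densities. We then compare two estimators of
a vertex of this cube, one nearly symmetric and one skewed.

\begin{proof}[Proof of Theorem \ref{thm.shift}]
The density and Poisson models are asymptotically equivalent over $\mC^\beta(R)$,
see \cite{LZ} or Theorem 1 of \cite{RS}. We therefore work in the Poisson model.
Suppose that, along a subsequence, its distance to some Gaussian shift tends to
zero. All limits below refer to this subsequence.

{\it (I) The test densities.} Let $m=\lceil n^{1/(\beta+1)}\rceil$. Choose
$\omega\to\infty$, with $\omega\le\log n$, so slowly that
$\gamma:=m^{3/2}/(\omega^3n)\ge\gamma_n$. With $f_0=f^{(\gamma)}$ from
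\eqref{eq.fgamma}, put
\[
 \psi_j(x)=\frac\omega{\sqrt m}K(2mx-j+1),\qquad
 f_\theta=f_0\Big(1+\sum_{j=1}^m\theta_j\psi_j\Big),\quad\theta\in\{-1,0,1\}^m .
\]
The H\"older constant of $f_\theta-f_0$ is $O(\omega^{-2})$, and
$\|\psi_j\|_\infty\to0$. Hence $f_\theta\in\Theta(\gamma_n)$ for large $n$. Each of
the $m$ cells has expected count $\lambda=\sqrt m/\omega^3$. Put
$a^2=n\int\psi_j^2f_0$ and $\tau^2=ma^2$. Then
\begin{equation}\label{eq.par}
 a^2=\frac1{\omega\sqrt m},\qquad\tau^2=\frac{\sqrt m}\omega,\qquad
 a\tau=\frac1\omega,\qquad\frac\tau{\sqrt\lambda}=\omega .
\end{equation}
If $\theta,\theta'$ differ in one coordinate, then
$\|Q_\theta-Q_{\theta'}\|_{\TV}<1$. All the $Q_\theta$ are therefore mutually
absolutely continuous. By sufficiency, we may assume that the Gaussian observation
is $Y=\mu(\theta)+Z$, where $Z$ is standard normal in $\R^d$, $m\le d<\infty$, and
$\mu(0)=0$.

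{\it (II) Mixtures cannot be detected.} For $S\subset\{1,\dots,m\}$, let
$\theta_S$ be $\theta$ with the coordinates outside $S$ set to zero. Fix $S$ and
the signs on $S$. Call a set $\mathcal B$ of completions $\theta\in\{-1,1\}^m$
\emph{large} if it contains a fraction $p\ge e^{-3\sqrt m}$ of all completions.
Let $P_{\mathcal B}$ and $Q_{\mathcal B}$ be the uniform mixtures over
$\mathcal B$. Under $P_{\theta_S}$, the product of the likelihood ratios of two
completions $\theta,\theta'$ has mean
\[
 \exp\Big(a^2\sum_{j\notin S}\theta_j\theta_j'\Big)
 =\prod_{j\notin S}\cosh(a^2)\,(1+\varrho\,\theta_j\theta'_j),\qquad\varrho=\tanh a^2 .
\]
The Bonami--Beckner inequality \cite{OD} states that
$E[g(\theta)g(\theta')\prod_j(1+\varrho\theta_j\theta'_j)]\le\|g\|_{1+\varrho}^2$
for independent uniform sign vectors. With $g=\one_{\mathcal B}/p$, it gives
\[
 1+\chi^2(P_{\mathcal B},P_{\theta_S})\le e^{ma^4/2}p^{-2a^2}
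 \le\exp\big(1/(2\omega^2)+6/\omega\big).
\]
Uniformly over $S$, $\theta_S$ and large $\mathcal B$, we conclude that
\begin{equation}\label{eq.undet}
 \|P_{\mathcal B}-P_{\theta_S}\|_{\TV}\to0,\qquad
 \|Q_{\mathcal B}-Q_{\theta_S}\|_{\TV}\to0 .
\end{equation}

{\it (III) Most distances are determined.} Put $\tau_S^2=a^2(m-|S|)$. We claim
that, for large $n$ and every $S$,
\begin{equation}\label{eq.dist}
 \pi\Big(\big||\mu(\theta)-\mu(\theta_S)|^2-\tau_S^2\big|>12\tau\Big)\le2e^{-3\sqrt m}.
\end{equation}
Fix $\theta_S$. Denote the two experiments, in either order, by $(P'_\theta)$ and
$(P''_\theta)$, and their likelihood ratios with respect to $\theta_S$ by
$L'_\theta$ and $L''_\theta$. Let $M$ be a kernel from the first to the second
with error $o(1)$. Let $\Omega$ be the set on which
$d(MP'_{\theta_S})\le2\,dP''_{\theta_S}$. Then
$P''_{\theta_S}(\Omega^c)\le MP'_{\theta_S}(\Omega^c)-P''_{\theta_S}(\Omega^c)\to0$.
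By \eqref{eq.undet}, also $P''_{\mathcal B}(\Omega^c)\to0$ for large $\mathcal B$.
For $t>0$, the event $A_\theta=\Omega\cap\{L''_\theta\ge te^\tau\}$ satisfies
\[
 MP'_\theta(A_\theta)\le P'_\theta(L'_\theta>t)+t\,MP'_{\theta_S}(A_\theta)
 \le P'_\theta(L'_\theta>t)+2e^{-\tau}.
\]
Averaging over a large $\mathcal B$ therefore gives
\begin{equation}\label{eq.spec}
 \min_{\theta\in\mathcal B}P''_\theta(L''_\theta\ge te^\tau)
 \le\max_{\theta\in\mathcal B}P'_\theta(L'_\theta>t)+o(1).
\end{equation}

Under $P_\theta$, the Poisson log-likelihood ratio has mean
$\tau_S^2/2+O(\tau^2\omega/\sqrt m)=\tau_S^2/2+O(1)$ and variance at most
$2\tau^2$. It thus lies within $5\tau$ of $\tau_S^2/2$ with probability at least
$0.9$. Under $Q_\theta$, the Gaussian log-likelihood ratio has median
$|\mu(\theta)-\mu(\theta_S)|^2/2$. If the completions with
$|\mu(\theta)-\mu(\theta_S)|^2>\tau_S^2+12\tau$ formed a large set, then
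\eqref{eq.spec} with $P'=P$ and $\log t=\tau_S^2/2+5\tau$ would give
$1/2\le0.1+o(1)$. If those with
$|\mu(\theta)-\mu(\theta_S)|^2<\tau_S^2-12\tau$ did, then $P'=Q$ and
$\log t=\tau_S^2/2-6\tau$ would give $0.9\le1/2+o(1)$. This proves
\eqref{eq.dist}.

{\it (IV) The drift is nearly linear.} Let $\tilde\mu(\theta)$ be the projection
of $\mu(\theta)$ onto the centered ball of radius $2\tau$. By \eqref{eq.dist} with
$S=\varnothing$, we have $\tilde\mu=\mu$ with $\pi$-probability at least
$1-2e^{-3\sqrt m}$, and $E_\pi|\tilde\mu|^2=\tau^2+O(\tau)$.

For a unit vector $e$, the set $\{\theta:\ip e{\mu(\theta)}\ge1\}$ is not large.
Otherwise its mixture would give $\{\ip eY>0\}$ probability at least $\Phi(1)$,
contrary to \eqref{eq.undet}. The unit sphere of an $r$-dimensional space has a
$1/2$-net with at most $5^r$ points. Hence every orthogonal projection $\Pi$ of
rank at most $\lceil\sqrt m\rceil$ satisfies
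$\pi(|\Pi\mu|\ge2)\le5e^{-\sqrt m}$. For large $n$ it follows that
\begin{equation}\label{eq.proj}
 E_\pi|\Pi\tilde\mu|^2\le5 .
\end{equation}

Expand $\tilde\mu$ on $\{-1,1\}^m$ in the Walsh basis. Let $W_k$ be the sum of the
squared norms of the coefficients of degree $k$. Then
$\sum_kW_k=\tau^2+O(\tau)$, and $W_0\le5$ by \eqref{eq.proj}. Projection onto a
ball is a contraction, so \eqref{eq.dist} gives
\[
 E_\pi\big|\tilde\mu(\theta)-E_\pi[\tilde\mu(\theta)|\theta_S]\big|^2
 \le E_\pi|\tilde\mu(\theta)-\tilde\mu(\theta_S)|^2\le\tau_S^2+13\tau .
\]
Averaging over all $2^m$ sets $S$ yields
$\sum_k(1-2^{-k})W_k\le\tau^2/2+13\tau$. Therefore $\sum_{k\ge2}W_k=O(\tau)$ and
$W_1=\tau^2+O(\tau)$.

The matrix $A_0=E_\pi[\tilde\mu(\theta)\theta^\top]$ has squared Frobenius norm
$W_1$. By \eqref{eq.proj} and Bessel's inequality, the squares of its
$\lceil\sqrt m\rceil$ largest singular values sum to at most $5$. Set these
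singular values to zero, call the result $A$, and put $\Gamma=A^\top A$. Then
\begin{equation}\label{eq.A}
 \|\Gamma\|_{\rm op}\le\frac5{\sqrt m}=\frac{5a}\tau,\qquad
 \operatorname{tr}\Gamma=\tau^2+O(\tau),\qquad
 E_\pi|\tilde\mu-A\theta|^2=E_\pi|\tilde\mu|^2-\operatorname{tr}\Gamma=O(\tau).
\end{equation}

{\it (V) Two estimators of $\theta$.} Draw $\theta\sim\pi$, then
$Y\sim Q_\theta$, and then a point process $X'$ from $Y$ by a kernel with error
$o(1)$. Define $U=A^\top Y$ and $\xi_j=\sum_i\psi_j(X'_i)$. For $v\in\R^m$, put
\[
 \Psi(v)=\ip\theta v-|v|^2/2,\qquad G(v)=a^2\sum_j\sin(v_j/a).
\]
Note that $|\nabla G|\le\tau$ and that $\nabla G$ is $1$-Lipschitz. We show that
\begin{align}
 \Psi(U)&=\tau^2/2+O_P(\tau),&\ip{\theta-U}{\nabla G(U)}&=O_P(\tau),&G(U)&=O_P(\tau),
 \label{eq.U}\\
 \Psi(\xi)&=\tau^2/2+O_P(\tau),&\ip{\theta-\xi}{\nabla G(\xi)}&=O_P(\tau),
 &|G(\xi)|/\tau&\overset P\to\infty .\label{eq.xi}
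\end{align}

Write $U=w+V$, where $w=A^\top\mu(\theta)$, and $V\sim\mN(0,\Gamma)$ is
independent of $\theta$. With probability tending to one,
$|w|^2\le20a\tau\le1$. Since $\operatorname{tr}\Gamma^2=O(1)$, both $|A\theta|^2$
and $|V|^2$ equal $\operatorname{tr}\Gamma+O_P(1)$. By \eqref{eq.dist} and
\eqref{eq.A},
\[
 2\ip\theta w=|A\theta|^2+|\mu|^2-|\mu-A\theta|^2=2\tau^2+O_P(\tau).
\]
As $\ip\theta V=O_P(\tau)$, the first statement in \eqref{eq.U} follows. Given
$\theta$, the variables
\[
 G(V),\qquad\ip V{\nabla G(V)},\qquad\sum_j\theta_jw_j\sin(V_j/a)
\]
are odd in $V$, hence centered. Their gradients in $V$ have norms at most $\tau$,
$\tau+|V|$ and $|w|/a$. By the Gaussian Poincar\'e inequality and \eqref{eq.A},
all three are $O_P(1)$. Replacing $V$ by $U$ changes the first two by
$O_P(\tau)$. Finally,
\[
 \ip\theta{\nabla G(U)}=\ip\theta{\nabla G(V)}-\sum_j\theta_jw_j\sin(V_j/a)
 +O(|w|^2/a)=O_P(\tau),
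\]
where the first term is bounded using the independence of $\theta$ and $V$. This
proves \eqref{eq.U}.

For \eqref{eq.xi} we may assume that $X'$ has law $P_\theta$ exactly. The pairs
$(\theta_j,\zeta_j)$, with $\zeta_j=\xi_j/a$, are then i.i.d. They satisfy
$E\theta_j\zeta_j=a$, $E\zeta_j^2=1+a^2$ and $E\zeta_j^4=O(1)$. This gives the
first statement. As in Section \ref{sec.lb}, the likelihood ratio of the $j$th
cell is $1+a\theta_j\zeta_j$, up to an error $O(a^2)$ in $L^2(P_0)$. Hence
\[
 E[(\theta_j-a\zeta_j)\cos\zeta_j]=O(a^2),\qquad
 E\sin\zeta_j=E_{P_0}\sin\zeta_j+O(a^2).
\]
The second quantity in \eqref{eq.xi} thus has mean $O(ma^3)=o(\tau)$ and variance
$O(\tau^2)$. For the third, note that
\[
 E_{P_0}e^{i\zeta_j}=\exp\Big(\lambda\int_0^1\big(e^{iK/\sqrt\lambda}-1\big)\Big)
 =\exp\Big(-\frac12-\frac{i\int K^3}{6\sqrt\lambda}+O(\lambda^{-1})\Big).
\]
By \eqref{eq.par}, $|EG(\xi)|\asymp\tau^2/\sqrt\lambda=\omega\tau$, while the
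variance of $G(\xi)$ is at most $ma^4\le1$. This proves \eqref{eq.xi}.

{\it (VI) The contradiction.} Let $v$ be any $\R^m$-valued function of $(Y,X')$.
A change of measure and the inequality $\cosh x\le e^{x^2/2}$ give
$E[e^{\Psi(v)}\frac{dQ_0}{dQ_\theta}(Y)]\le1$. By Markov's inequality and
\eqref{eq.dist},
\begin{equation}\label{eq.max}
 \Psi(v)\le|\mu|^2/2+\ip\mu Z+O_P(1)=\tau^2/2+O_P(\tau).
\end{equation}
Thus $U$ and $\xi$ both nearly maximize $\Psi$. Since
$\Psi(\frac{U+\xi}2)=\frac12(\Psi(U)+\Psi(\xi))+\frac18|\xi-U|^2$, we obtain
$|\xi-U|^2=O_P(\tau)$. Put $r=\nabla G(U)-\nabla G(\xi)$, so that
$|r|^2=O_P(\tau)$. Applying \eqref{eq.max} to $v=\xi\pm r$ gives
$\ip{\theta-\xi}r=O_P(\tau)$. Consequently
\[
 \ip{\xi-U}{\nabla G(U)}=\ip{\theta-U}{\nabla G(U)}
 -\ip{\theta-\xi}{\nabla G(\xi)}-\ip{\theta-\xi}r=O_P(\tau).
\]
Taylor's formula now gives
$G(\xi)=G(U)+\ip{\xi-U}{\nabla G(U)}+O(|\xi-U|^2)=O_P(\tau)$. This contradicts
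\eqref{eq.xi}.
\end{proof}

\appendix
\section{Technical results}

The first lemma is a form of the known bound on total variation by the Hellinger
process, see Chapter V of \cite{JS}. We include a proof.

\begin{lem}\label{lem.chain}
Let $P,Q$ be laws of a finite sequence of random vectors, and let $P_i,Q_i$ be the
conditional laws of the $i$th term given its predecessors. Then
$\|P-Q\|_{\TV}^2\lesssim E_P\sum_iH^2(P_i,Q_i)$, with an absolute constant.
\end{lem}

\begin{proof}
Put $h_i=H^2(P_i,Q_i)/2$ and $x=E_P\sum_ih_i$. Let $Q'$ have conditional laws
$Q_i'=Q_i$ as long as $h_1+\dots+h_i\le1/2$, and $Q_i'=P_i$ afterwards. Let
$A\le1/2$ be the sum of the $h_i$ over the steps of the first kind. Let $\nu$ have
conditional laws proportional to $\sqrt{dP_idQ'_i}$. Then
$\sqrt{dPdQ'}\ge(1-A)d\nu\ge d\nu/2$. With $H=H(P,Q')$,
\[
 H^2/2\le\int A\,d\nu\le2\int A\sqrt{dPdQ'}\le2E_PA+2H\sqrt{E_PA^2}\le2x+H\sqrt{2x}.
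\]
Hence $H^2\lesssim x$. Moreover,
$\|Q-Q'\|_{\TV}\le Q'(\sum_ih_i>1/2)\le2x+H$. The lemma follows, since we may
assume that $x\le1$.
\end{proof}

\begin{lem}\label{lem.llt}
Let $N\ge1$, $|s|<1$, $v=N(1-s^2)$ and $\kappa=|s|/\sqrt v+1/v$. Let
$S\sim b_{N,s}$, and let $V$ be independent and triangular on $[-2,2]$. Denote by
$g$ the density of $S+V$, and by $\varphi$ that of $\mN(Ns,v)$. If $v$ exceeds an
absolute constant, then
\begin{equation}\label{eq.llt}
 g(x)=\varphi(x)\big(1+O(\kappa(1+y^4))\big)\qquad
 \text{for }y=\frac{x-Ns}{\sqrt v},\quad|y|\le v^{1/8}.
\end{equation}
For all $v$, we have $H^2(g,\varphi)+H^2(b_{N,s},\bar\varphi)\lesssim\kappa^2$,
where $\bar\varphi$ is the law of $\mN(Ns,v)$ rounded to $\mathbb L_N$.
\end{lem}

\begin{proof}
The last bound is trivial for bounded $v$, so let $v$ be large. Let
$x=Nt\in N+2\mathbb Z$, with $|y|\le2v^{1/8}$. For $t'$ between $s$ and $t$,
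\[
 \frac{1-t'^2}{1-s^2}=1+O\Big(\frac{|sy|}{\sqrt v}+\frac{y^2}v\Big).
\]
Stirling's formula gives
\[
 b_{N,s}(x)=\frac2{\sqrt{2\pi N(1-t^2)}}\exp\big(-Nk(t)+O(1/v)\big),
\]
where $k(s)=k'(s)=0$ and $k''(t)=1/(1-t^2)$. By Taylor's formula,
$Nk(t)=\frac{y^2}2\frac{1-s^2}{1-t'^2}$ for some such $t'$. Thus
$b_{N,s}(x)=2\varphi(x)(1+O(\kappa(1+y^4)))$.

The function $g$ interpolates $b_{N,s}/2$ linearly, and
$\bar\varphi(x)=\int_{x-1}^{x+1}\varphi$. Within distance $2$ of $x$ we have
$|\varphi''|\lesssim\varphi(x)(1+y^2)/v$. This proves \eqref{eq.llt} and the same
expansion for $\bar\varphi(x)/2$. By Bernstein's inequality and the Gaussian tail
bound, all four laws give mass $O(e^{-cv^{1/4}})$ to $\{|y|>v^{1/8}\}$. The
Hellinger bounds follow.
\end{proof}

\begin{lem}\label{lem.chaos}
Let $Q_0,Q$ be Gaussian measures on $\R^d$, $d\le\infty$, with
$\|Q-Q_0\|_{\TV}\le t\le t_0$, where $t_0$ is a small absolute constant. Let
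$\mathcal P_2$ be the closure in $L^2(Q_0)$ of the polynomials of degree at most
two. Then $L=dQ/dQ_0$ exists, and the projection $S$ of $L-1$ onto $\mathcal P_2$
satisfies $\|S\|_2\lesssim t$ and $\|L-1-S\|_2\lesssim t^{3/2}$, with absolute
constants.
\end{lem}

\begin{proof}
First let $d<\infty$. The two measures have the same affine support. After an
affine change of coordinates, $Q_0=\bigotimes_k\mN(0,1)$ and
$Q=\bigotimes_k\mN(\mu_k,1+e_k)$. The half-space $\{\ip\mu{x-\mu}>0\}$ shows that
$|\mu|\lesssim t$. Taking differences of two independent copies shows that the
centered versions of $Q$ and $Q_0$ are within $2t$ in total variation. By Theorem
1.1 of \cite{DMR} (see also \cite{BU}), their distance is at least
$(1\wedge|e|)/100$. Hence $|e|\lesssim t$. Now
\[
 \|L\|_2^2=\prod_k(1-e_k^2)^{-1/2}\exp\Big(\frac{\mu_k^2}{1-e_k}\Big)
 =1+|\mu|^2+\tfrac12|e|^2+O(t^3).
\]
The coefficients of $L$ on the orthonormal functions $1$, $x_k$ and
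$(x_k^2-1)/\sqrt2$ are $1$, $\mu_k$ and $(e_k+\mu_k^2)/\sqrt2$. Their squares also
sum to $1+|\mu|^2+\frac12|e|^2+O(t^3)$. This proves both bounds.

For $d=\infty$, the likelihood ratios of the first $d'$ coordinates form an
$L^2$-bounded martingale. Each is within $O(t)$ of $1$ and within $O(t^{3/2})$ of
$\mathcal P_2$. The same then holds for their limit $L$.
\end{proof}

\end{document}
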